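# Minimax Theory for Differential Privacy under Log-Sobolev Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitive data are often dependent. Roth and Avella-Medina modelled dependence by a log-Sobolev inequality with constant $\rho$ for the joint law of the sample. They showed that private mean estimators keep their i.i.d. rates when $\rho\asymp1$, and left lower bounds in $\rho$ open. We develop the minimax theory of this model. For every continuous linear functional on a compact convex class of log-Sobolev marginals, we determine the minimax risk up to absolute constants, without privacy and under central and local differential privacy. The risk is a modulus of continuity in which the linearized Wasserstein distance replaces the Hellinger distance. For regular parametric models we find the exact constant: the inverse Fisher information is replaced by $\rho$ times the inverse Wasserstein information, and user-level private estimators attain this bound. In general, the i.i.d. rates do not survive even when $\rho\asymp1$. An $s$-smooth density in dimension $d$ can only be estimated at rate $n^{-s/(2s+d+2)}$, and for $d\le2$ local privacy then comes at no further cost. All lower bounds rest on a sharp, dimension-free log-Sobolev inequality for random effects models.

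## 1 Introduction

Differential privacy (DP) limits what a published statistic reveals about any one record (Dwork et al., 2006). For i.i.d. data, its statistical cost can be measured against two general theories. The minimax risk of a linear functional is a modulus of continuity in Hellinger distance (Donoho and Liu, 1991), which becomes total variation under local DP (Rohde and Steinberger, 2020). In parametric models the best asymptotic variance is the inverse Fisher information, and private estimators can attain it (Smith, 2011).

Panel, spatial and network data are not i.i.d. Roth and Avella-Medina (2025) proposed to assume only that the joint law of the sample satisfies a log-Sobolev inequality with constant $\rho$. This needs no time ordering, graph or parametric form of dependence. For private means and several regression problems they recovered the i.i.d. rates when $\rho\asymp1$. They posed lower bounds involving $\rho$ as an open problem and raised the question of weakening the assumption.

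Behind these questions is a broader one: what can be estimated from log-Sobolev dependent data, and what does privacy add to the cost? We answer it by proving counterparts of both classical theories.

(a) **Linear functionals.** Theorem 4.4 gives the minimax risk, up to absolute constants and for every sample size and dimension, as one modulus $\omega(\sqrt{\rho/n},1/(n\varepsilon))$. Dependence lets probability mass be moved a short distance without detection. Privacy lets a small amount of mass be moved anywhere. The modulus accounts for both.

(b) **The exact efficiency bound.** In regular parametric models with $N$ observations, the local minimax risk is asymptotically $\rho\operatorname{tr}(G^{-1})/N$, where $G$ is the Wasserstein information matrix (Theorem 5.3).

(c) **Slower rates under weak dependence.** We characterize the expectations that remain estimable at rate $n^{-1/2}$ (Corollary 4.6). For density estimation, dependence changes the exponent as two extra dimensions would (Theorem 4.8).

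(d) **User-level and local DP.** At a constant privacy budget, user-level privacy costs only a constant factor for every linear functional (Theorem 5.1). The modulus formula also holds in the local model (Theorem 6.1).

(e) **Least favorable dependence.** The hardest joint laws are exchangeable random effects models. Theorem 3.1 shows that their log-Sobolev constant is determined by the marginal law and the variances of sample averages. Our non-asymptotic upper bounds use only a Poincaré inequality, so this weaker assumption has the same minimax rates.

### 1.1 Related Work

The model is due to Roth and Avella-Medina (2025). The variance bound (2.1) and the upper bound $n^{-1/3}$ for the empirical distribution function are due to Bobkov and Götze (2010). Issartel and Roueff (2026) prove sharp locally private rates for a specific dependent problem, the spectral density of a Gaussian time series. We know of no earlier general minimax characterization under log-Sobolev dependence, even without privacy.

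Obtaining an optimal linear estimator from a two-point modulus by convex duality is an idea of Donoho and Liu (1991), Juditsky and Nemirovski (2009), Polyanskiy and Wu (2019) and Rohde and Steinberger (2020). Lemma 4.3 follows them. Canonne et al. (2019) analyze private tests for i.i.d. data by separating a total variation part from a Hellinger part. Lemma 4.5 is an analogous splitting, close in spirit to the inequality of Lewy and Stampacchia (1970). Private density estimation from i.i.d. data is treated by Barber and Duchi (2014), Duchi et al. (2018) and Butucea et al. (2020).

Li and Zhao (2019) introduced the Wasserstein information matrix. They, Nishimori and Matsuda (2025) and García Trillos et al. (2025) use it to bound the mean squared *gradient* of an estimator on i.i.d. data. Theorem 5.3 shows that it also gives the minimax mean squared *error* under dependence, over all estimators. Chao and Dobriban (2023) study Wasserstein contamination, which changes the marginal law. In our model the marginal is exactly correct.

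Log-Sobolev inequalities for mixtures are studied by Chafaï and Malrieu (2010), Schlichting (2019) and Chen et al. (2021), and we start from the same decomposition of entropy. The first two works treat two components. The bound of the third grows with the $\chi^2$-divergences between components. We need a continuum of nearly singular components and a constant that is sharp up to $1+\eta$.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal C$ be the space of bounded $C^1$ functions with bounded gradient on the relevant Euclidean space. We write
$$Pf=\int f\,dP,\qquad \mathcal E_P(f)=P\|\nabla f\|_2^2,\qquad \operatorname{osc}f=\sup f-\inf f,$$
and $gP$ for the measure with density $g$ relative to $P$. Total variation is $\mathrm{TV}(P,Q)=\sup_S|P(S)-Q(S)|$. The projection onto a convex set $I$ is $\Pi_I$, and $\mathrm{Lap}(s)$ is the centered Laplace law with scale $s$. The standard Gaussian conditioned on $[-B,B]$ is $\gamma_B$. If the input of an algorithm $\mathcal A$ has law $\nu$, its output has law $\mathcal A\nu$.

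### 2.2 Differential Privacy

**Definition 2.1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(x)\in S)\le e^\varepsilon\,\mathbb P(\mathcal A(x')\in S)+\delta$ for all measurable $S$ and all datasets $x,x'$ differing in one observation. It is $(\varepsilon,\delta)$-uDP if this holds whenever $x,x'$ differ only in the observations of one user.

We assume $0\le\delta\le\varepsilon\le1$ and $\varepsilon>0$ throughout. All our private estimators have $\delta=0$. We use the Laplace mechanism, the exponential mechanism and basic composition (Dwork and Roth, 2014, Chapter 3).

To each class of estimators we attach a *privacy scale* $b$:
$$b=0\ \text{ for all estimators},\qquad b=\frac1{n\varepsilon}\ \text{ for the $(\varepsilon,\delta)$-DP estimators}.$$

### 2.3 Log-Sobolev Inequalities

**Definition 2.2.** Let $\operatorname{Ent}_\nu F=\nu(F\log F)-\nu F\log\nu F$. We write $\nu\in\mathrm{LSI}(\rho)$ if $\operatorname{Ent}_\nu f^2\le2\rho\,\mathcal E_\nu(f)$ for all $f\in\mathcal C$.

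Put $\Psi(x)=x\log x-x+1$. The following facts are standard (Bakry et al., 2014, Chapter 5).

* **(F1)** $\mathrm{LSI}(\rho)$ implies the Poincaré inequality $\operatorname{Var}_\nu f\le\rho\,\mathcal E_\nu(f)$. It also implies $\nu(|f-\nu f|\ge x)\le2e^{-x^2/2\rho}$ for $1$-Lipschitz $f$.
* **(F2)** For $y>0$ we have $y\,\nu\Psi(F/y)=\operatorname{Ent}_\nu F+y\Psi(\nu F/y)\ge\operatorname{Ent}_\nu F$.
* **(F3)** If $\nu\in\mathrm{LSI}(\rho)$ and $c_1\le d\nu'/d\nu\le c_2$, then $\nu'\in\mathrm{LSI}(\rho c_2/c_1)$.
* **(F4)** Entropy under a product measure is at most the sum of the expected entropies in the single coordinates. In particular, products preserve $\mathrm{LSI}(\rho)$.
* **(F5)** $\gamma_B\in\mathrm{LSI}(1)$. The uniform law on $[0,1]^d$ is in $\mathrm{LSI}(1/(2\pi))$, being a $(2\pi)^{-1/2}$-Lipschitz image of the standard Gaussian.

### 2.4 Log-Sobolev Dependence

**Definition 2.3.** For a law $P$ on $\mathbb R^d$, let $\mathcal D_n(P,\rho)$ be the set of laws $\nu\in\mathrm{LSI}(\rho)$ of $X^n=(X_1,\dots,X_n)\in(\mathbb R^d)^n$ under which every $X_i$ has law $P$.

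For such $\nu$ and $f\in\mathcal C$, the Poincaré inequality gives
$$\operatorname{Var}_\nu\Big(\frac1n\sum_{i=1}^nf(X_i)\Big)\le\frac\rho n\,\mathcal E_P(f).\tag{2.1}$$

**Remark 2.4.** Roth and Avella-Medina impose the log-Sobolev inequality on each column of the data matrix. For $d=1$ this is the inequality used here. For $d>1$ ours implies theirs, so our lower bounds also hold under the columnwise inequality. Our upper bounds use the joint inequality, because they concern functions of several coordinates. We do not need their bound on the marginal density.

## 3 Least Favorable Random Effects

Lower bounds require a supply of joint laws with a prescribed marginal and a controlled log-Sobolev constant. We obtain them by drawing a random effect $t\in\mathbb R^m$ and then sampling independently from $(1+t^\top g)P$.

**Theorem 3.1.** For all $\eta>0$ and $B\ge1$ there is $w_0=w_0(\eta,B)\in(0,1/(2B)]$ with the following property. Let $n,m,d\ge1$, let $P\in\mathrm{LSI}(\rho)$, and let $g:\mathbb R^d\to\mathbb R^m$ be measurable with $Pg=0$ and $\sup_x\|g(x)\|_1\le w_0$. Suppose that
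$$\operatorname{Var}_Pf+n\,\|P(gf)\|_2^2\le\rho\,\mathcal E_P(f)\qquad\text{for all }f\in\mathcal C.\tag{3.1}$$
Then
$$\nu=\int\big((1+t^\top g)P\big)^{\otimes n}\,\gamma_B^{\otimes m}(dt)\ \in\ \mathcal D_n\big(P,(1+\eta)\rho\big).$$

The proof is in Appendix B. Condition (3.1) is essentially necessary. The Poincaré inequality for $\nu$, applied to $\sum_if(x_i)$, gives (3.1) with $n$ replaced by $(n-1)\operatorname{Var}(\gamma_B)$, and $\operatorname{Var}(\gamma_B)\to1$ as $B\to\infty$.

The condition measures $g$ in a negative Sobolev norm. A perturbation of the uniform law with wavelength $h$ may therefore have amplitude of order $1\wedge h^{-1}\sqrt{\rho/n}$. At fine scales this is much larger than the sampling error of i.i.d. data.

## 4 Item-Level DP Estimation of Linear Functionals

**Assumption 4.1.** The model $\mathcal P$ is a convex, weakly compact set of laws on $\mathbb R^d$, each in $\mathrm{LSI}(\rho/2)$. The functional $\theta:\mathcal P\to\mathbb R$ is affine and weakly continuous.

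The set $\mathcal D_n(P,\rho)$ is empty unless $P\in\mathrm{LSI}(\rho)$. The factor $2$ leaves room for dependence.

**Definition 4.2.** For $a,b\ge0$, call $P,Q$ *$(a,b)$-close* if
$$Pf-Qf\le a\,\mathcal E_{(P+Q)/2}(f)^{1/2}+b\operatorname{osc}f\qquad\text{for all }f\in\mathcal C.$$
The modulus of $\theta$ is
$$\omega(a,b)=\sup\{\theta(P)-\theta(Q):\ P,Q\in\mathcal P\text{ are $(a,b)$-close}\}.$$

For $a=0$, closeness means $\mathrm{TV}(P,Q)\le b$. For $b=0$, it means that $P-Q$ has norm at most $a$ in $\dot H^{-1}((P+Q)/2)$. This norm is the linearization of the Wasserstein distance $W_2$ (Otto and Villani, 2000).

### 4.1 Estimators

Our estimator is a noisy average of transformed observations,
$$\mathcal A_f(X^n)=\frac1n\sum_{i=1}^nf(X_i)+\xi,\qquad \xi\sim\mathrm{Lap}(b\operatorname{osc}f).\tag{4.1}$$
It is $(\varepsilon,0)$-DP when $b=1/(n\varepsilon)$. The transformation solves the convex program dual to the modulus.

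**Lemma 4.3.** Under Assumption 4.1, for every $\bar\omega>\omega(a,b)$ there is $f\in\mathcal C$ such that, for all $P\in\mathcal P$,
$$|\theta(P)-Pf|\le\bar\omega/2,\qquad a\,\mathcal E_P(f)^{1/2}+b\operatorname{osc}f\le\bar\omega.$$

### 4.2 Minimax Optimality

For $q\in\{1,2\}$ and a class of estimators with privacy scale $b$, define
$$R_q=\inf_{\mathcal A}\ \sup_{P\in\mathcal P}\ \sup_{\nu\in\mathcal D_n(P,\rho)}\big(\mathbb E_\nu|\mathcal A(X^n)-\theta(P)|^q\big)^{1/q}.$$

**Theorem 4.4.** There is an absolute constant $c>0$ such that, under Assumption 4.1 and for all $n,d\ge1$,
$$c\,\omega\big(\sqrt{\rho/n},\,b\big)\ \le\ R_1\ \le\ R_2\ \le\ \tfrac32\,\omega\big(\sqrt{\rho/n},\,b\big).$$

The proofs for this section are in Appendix C. For the lower bound, we split the difference of two close laws into two parts. A random effect hides the first part and privacy hides the second. Both parts must have bounded densities, so that the perturbed measures stay positive and Theorem 3.1 applies. The next lemma provides this.

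**Lemma 4.5.** Let $M$ be a law on $\mathbb R^d$, and let $|g|\le1$ with $Mg=0$. Suppose that $M(gf)\le a\,\mathcal E_M(f)^{1/2}+b\operatorname{osc}f$ for all $f\in\mathcal C$. Then $g=g_1+g_2$, where $Mg_1=Mg_2=0$ and
$$|g_2|\le1,\qquad M|g_2|\le2b,\qquad |M(g_1f)|\le a\,\mathcal E_M(f)^{1/2}\ \text{ for all }f\in\mathcal C.$$

For expectations, the modulus has a simple form.

**Corollary 4.6.** Let $M\in\mathrm{LSI}(\rho/8)$, $\mathcal P=\{P:\frac12\le dP/dM\le2\}$ and $\theta(P)=P\psi$ with $\psi\in L^1(M)$. Then, up to absolute constants,
$$R_1\asymp R_2\asymp\inf_{f\in\mathcal C}\Big\{M|\psi-f|+\sqrt{\rho/n}\ \mathcal E_M(f)^{1/2}+b\operatorname{osc}f\Big\}.$$
In particular, for fixed $\rho$ and $b=0$, the risk is $O(n^{-1/2})$ if and only if $\psi$ is a Sobolev function, that is, an $L^1(M)$-limit of functions $f_j\in\mathcal C$ with $\sup_j\mathcal E_M(f_j)<\infty$.

Means keep their i.i.d. rate because linear functions are Sobolev functions. Counting queries need not keep it.

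**Example 4.7** (A Proportion). Let $M$ be uniform on $[0,1]$, $\rho\ge2$ and $\theta(P)=P([0,\frac12])$. The minimax risk is of order $1\wedge\big((\rho/n)^{1/3}+b\big)$.

### 4.3 Extension to Density Estimation

For $s>0$ and $L>1$, let $\mathcal H(s,L)$ be the set of densities $p$ on $[0,1]^d$ with $\frac12\le p\le2$ and $s$-Hölder norm at most $L$. Since Theorem 3.1 is uniform in the number of random effects, it also handles global losses.

**Theorem 4.8.** Let $\rho\ge2$ and $x_0\in(0,1)^d$. Over $p\in\mathcal H(s,L)$ and $\nu\in\mathcal D_n(p,\rho)$, the minimax root mean squared error at $x_0$ and the minimax root mean integrated squared error are both of order
$$1\wedge\Big\{(\rho/n)^{\frac s{2s+d+2}}+b^{\frac s{s+d}}\Big\}.$$
The constants depend only on $s,d,L$ and $x_0$.

For i.i.d. data the first term is $n^{-s/(2s+d)}$. The privacy term is the same as for i.i.d. data and does not involve $\rho$.

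## 5 User-Level DP Estimation

Now each of $n$ users contributes observations $X_{u1},\dots,X_{uT}$. The whole array has a law in $\mathcal D_N(P,\rho)$ with $N=nT$, so there may be dependence across users and over time. The proofs are in Appendix D.

### 5.1 Linear Functionals

We use a two-step Winsorized mean of user averages, in the manner of Karwa and Vadhan (2018), Levy et al. (2021) and Roth and Avella-Medina (2025). The radius is the one suited to finite second moments (Kamath et al., 2020).

> **Algorithm 1.** Input: data, $f\in\mathcal C$, a compact interval $I$, a scale $v>0$, and $\varepsilon$.
> 1. Compute $Y_u=\frac1T\sum_{i=1}^Tf(X_{ui})$ for each user $u$.
> 2. Let $q(y)=\#\{u:\Pi_IY_u\le y+v\}\wedge\#\{u:\Pi_IY_u\ge y-v\}$. Draw $\hat y$ from the grid $I\cap(\min I+v\mathbb Z)$ with probability proportional to $e^{\varepsilon q(y)/4}$.
> 3. With $\tau=v\sqrt{n\varepsilon}$, return $\frac1n\sum_u\Pi_{[\hat y-\tau,\hat y+\tau]}Y_u+\xi$, where $\xi\sim\mathrm{Lap}(4\tau/(n\varepsilon))$.

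**Theorem 5.1.** Make Assumption 4.1 and let $n\varepsilon\ge24\log(2T)$. The minimax mean absolute error $R_1^{\rm user}$ of $(\varepsilon,\delta)$-uDP estimators satisfies
$$c\,\omega\Big(\sqrt{\tfrac\rho{nT}},0\Big)\le R_1^{\rm user}\le\frac C{\sqrt\varepsilon}\,\omega\Big(\sqrt{\tfrac\rho{nT}},0\Big)$$
with absolute constants $c,C$.

For constant $\varepsilon$, order $\log T$ users thus suffice to match the best non-private estimator on all $nT$ observations.

### 5.2 The Exact Efficiency Bound

Consider a parametric model $(P_\vartheta)$, $\vartheta\in\mathbb R^k$, near a point that we take to be $0$. Convexity is no longer required.

**Assumption 5.2.**

(a) The model is differentiable in quadratic mean at $0$, with score $\ell$ and nonsingular Fisher information, and $P_0\in\mathrm{LSI}(\rho_0)$.

(b) $P_\vartheta$ is the image of $r_\vartheta P_0$ under a $C^1$ map $S_\vartheta:\mathbb R^d\to\mathbb R^d$. As $\vartheta\to0$, we have $r_\vartheta\to1$ uniformly, $S_\vartheta(x)\to x$ for every $x$, and $S_\vartheta$ is $(1+o(1))$-Lipschitz.

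Part (b) holds with affine $S_\vartheta$ for location-scale families and for Gaussians with unknown mean and covariance. It holds with $S_\vartheta=\mathrm{id}$ for exponential families with a bounded sufficient statistic.

The *Wasserstein information matrix* $G$ is defined by
$$v^\top Gv=\sup_{f\in\mathcal C}\big\{2P_0(f\,v^\top\ell)-\mathcal E_{P_0}(f)\big\}.$$
It is finite by (F1), and positive definite because $\mathcal C$ is dense in $L^2(P_0)$. For any sequence $T=T_n\ge1$, define the local minimax risk
$$\mathcal R_n(A)=\inf_{\mathcal A}\ \sup_{\|\vartheta\|_\infty\le A/\sqrt N}\ \sup_{\nu\in\mathcal D_N(P_\vartheta,\rho)}N\,\mathbb E_\nu\|\mathcal A-\vartheta\|_2^2.$$

**Theorem 5.3.** Make Assumption 5.2 and fix any $\rho>\rho_0$. Then
$$\lim_{A\to\infty}\liminf_{n\to\infty}\mathcal R_n(A)=\lim_{A\to\infty}\limsup_{n\to\infty}\mathcal R_n(A)=\rho\operatorname{tr}(G^{-1}).$$
This holds when the infimum is over all estimators. It also holds when the infimum is over $(\varepsilon_n,0)$-uDP estimators, provided $n\varepsilon_n^2/\log n\to\infty$.

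**Example 5.4** (Location and Scale). In a location family $P_0(f\ell)=P_0\nabla f$, so $G=I_d$. The bound is $\rho d$ whatever the shape of $P_0$. The sample mean is therefore efficient in every such family, whereas for i.i.d. data it is efficient only in the Gaussian case.

For $\mathcal N(\mu,\sigma^2)$ with parameter $(\mu,\sigma)$ we get $G=I_2$, and the bound is $2\rho$. As $\rho\downarrow\sigma^2$ it tends to $2\sigma^2$, while the i.i.d. bound is $\frac32\sigma^2$. An arbitrarily small increase of the log-Sobolev constant beyond its i.i.d. value thus causes a fixed loss of efficiency.

## 6 Extensions to Local Differential Privacy

An estimator is $\varepsilon$-LDP if it is computed from messages $Z_1,\dots,Z_n$, where $Z_i$ is an $(\varepsilon,0)$-DP randomization of $X_i$ that may depend on $Z_1,\dots,Z_{i-1}$.

**Theorem 6.1.** Theorem 4.4, Corollary 4.6, Example 4.7 and Theorem 4.8 hold for the class of $\varepsilon$-LDP estimators with $b=1/(\sqrt n\,\varepsilon)$. The upper bounds need no interaction.

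The proof is in Appendix E. For density estimation the rate is
$$1\wedge\Big\{(\rho/n)^{\frac s{2s+d+2}}+(n\varepsilon^2)^{-\frac s{2s+2d}}\Big\}.$$
For fixed $\rho$ and $\varepsilon$, local privacy leaves the rate unchanged exactly when $d\le2$. With i.i.d. data it worsens the rate in every dimension.

## 7 Final Remarks

Under log-Sobolev dependence, Wasserstein geometry plays the role that Hellinger geometry plays for i.i.d. data. Sample averages of smooth transformations are optimal, and random effects are least favorable.

Some limitations remain. Our estimators use $\rho$ as an input, and the estimator in Theorem 5.3 is tuned to the center of the local neighborhood. Theorem 5.1 leaves a gap of $\varepsilon^{-1/2}$ when $\varepsilon\to0$. Finally, the lower bounds concern the worst joint law allowed by the log-Sobolev inequality. Additional structure, such as mixing, can give faster rates.

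## Appendix A. Auxiliary Results

**Theorem A.1** (Fan, 1953). Let $K$ be a compact convex subset of a Hausdorff topological vector space and let $V$ be a convex set. If $\Phi:K\times V\to\mathbb R$ is continuous and concave in its first argument and convex in its second, then $\max_K\inf_V\Phi=\inf_V\max_K\Phi$.

We use the lemmas of Le Cam and Assouad (Tsybakov, 2009, Chapter 2). The former reads
$$\max_{i=0,1}\mathbb E_{\nu_i}|\mathcal A-\theta_i|\ge\tfrac12|\theta_0-\theta_1|\,\big(1-\mathrm{TV}(\mathcal A\nu_0,\mathcal A\nu_1)\big).$$
The density of $\gamma_1$ is unimodal and bounded by $1$, so
$$\mathrm{TV}\big(\gamma_1,\ \gamma_1(\cdot-\tfrac14)\big)\le\tfrac14.\tag{A.1}$$
Privacy enters the lower bounds only through the following standard coupling bound.

**Lemma A.2.** If $\mathcal A$ belongs to a class with privacy scale $b$ and $\mathrm{TV}(P,Q)\le b/12$, then $\mathrm{TV}(\mathcal AP^{\otimes n},\mathcal AQ^{\otimes n})\le\frac14$.

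*Proof.* The case $b=0$ is trivial. For an $(\varepsilon,\delta)$-DP algorithm, the outputs on neighboring datasets are within total variation $1-e^{-\varepsilon}+\delta\le2\varepsilon$. The two samples can be coupled at expected Hamming distance $n\,\mathrm{TV}(P,Q)$. This gives the bound $2\varepsilon nb/12=\frac16$. ∎

## Appendix B. Proofs of Section 3

The proof of Theorem 3.1 uses the slack in the log-Sobolev inequality of each observation to pay for the entropy of the random effects. The first lemma quantifies this slack.

**Lemma B.1.** For $\eta\in(0,1)$ there is $C_\eta$ with the following property. Let $\mu\in\mathrm{LSI}(\rho)$, $\mu g=0$ and $\sup_x\|g(x)\|_1\le w$, and suppose (3.1) holds for $(\mu,g)$. For positive $\phi\in\mathcal C$ put
$$D(\phi)=(1+\eta)\rho\,\mathcal E_\mu(\phi)-\tfrac12\operatorname{Ent}_\mu\phi^2\ge0.$$
Then, for all $z\in\mathbb R^m$,
$$z^\top\mu(g\phi^2)\le2\|z\|_2\sqrt{\mu(\phi^2)D(\phi)/n}+C_\eta w\rho\,\|z\|_\infty\,\mathcal E_\mu(\phi).$$

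*Proof.* By homogeneity assume $\mu\phi=1$, so that $\mu\phi^2\ge1$. Write $\mathcal E=\mathcal E_\mu$, $u=\phi-1$ and $V=\mu u^2\le\rho\,\mathcal E(u)$. Let $L=\lceil17/\eta\rceil$, let $\tau_l=2^{-l}/L$ for $l=1,\dots,L$, and put $v_0=\tau_L^2/L$.

If $V\ge v_0$, then $\|\mu(g\phi^2)\|_1\le w(2\sqrt V+V)\le w(2v_0^{-1/2}+1)V$, and we are done. So assume $V<v_0$.

*Splitting $u$.* For $x>0$, summing two geometric series gives $\sum_l\min(\tau_l/x,x/\tau_l)\le4$. Hence some $\tau=\tau_l$ satisfies
$$\mu\min(\tau|u|,|u|^3/\tau)\le4V/L.$$
Put $u_1=\tau\tanh(u/\tau)$ and $u_2=u-u_1$. Both have the sign of $u$, and $|u_1|\le\tau\wedge|u|$ and $|u_2|\le|u|\wedge(u^2/\tau)$. Together with $0\le\tanh'\le1$, this gives
$$\mu(u_1u_2)\le4V/L,\qquad\mu|u_2|\le V/\tau,\qquad\mathcal E(u_1)+\mathcal E(u_2)\le\mathcal E(u).$$

*Splitting the entropy.* For $x>-1$ let $H(x)=\Psi((1+x)^2)$. Then $H(0)=H'(0)=0$ and $H''(x)=4+4\log(1+x)\le4+4x$. Therefore $H(u_1)\le2u_1^2+2\tau u^2$ and
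$$H(u)-H(u_1)-H(u_2)=\int_0^{u_1}\!\!\int_0^{u_2}H''(x+y)\,dy\,dx\le4u_1u_2+4\tau u^2.$$
We have $|\mu(1+u_2)^2-1|\le3V/\tau$ and $\Psi(y)\le(y-1)^2$. By (F2) and the log-Sobolev inequality,
$$\mu H(u_2)\le2\rho\,\mathcal E(u_2)+9V^2/\tau^2.$$
Since $\mu u_1=-\mu u_2$, we also have $\mu u_1^2\le\operatorname{Var}_\mu u_1+V^2/\tau^2$. Using $\tau\le1/L$ and $V/\tau^2\le1/L$, we obtain
$$\tfrac12\operatorname{Ent}_\mu\phi^2\le\tfrac12\mu H(u)\le\operatorname{Var}_\mu u_1+\rho\,\mathcal E(u_2)+17V/L.$$
The last term is at most $\eta\rho\,\mathcal E(u)$. By (3.1),
$$D(\phi)\ge\rho\,\mathcal E(u_1)-\operatorname{Var}_\mu u_1\ge n\|\mu(gu_1)\|_2^2.$$
Finally, $\mu(g\phi^2)=2\mu(gu_1)+\mu\big(g(2u_2+u^2)\big)$, and the second vector has $\ell_1$-norm at most $3wV/\tau_L$. ∎

The remainder in Lemma B.1 is controlled only in $L^1$. The next lemma absorbs it, using that the random effects are bounded.

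**Lemma B.2.** For $\eta\in(0,1)$ and $B\ge1$ there is $C_{\eta,B}$ such that the following holds. If $F>0$ on $[-B,B]$ and $F'=\alpha+\beta$ with $\alpha,\beta$ continuous, then
$$\operatorname{Ent}_{\gamma_B}F\le\tfrac{1+\eta}2\,\gamma_B(\alpha^2/F)+C_{\eta,B}\,\gamma_B|\beta|.$$

*Proof.* Choose $\lambda\in(0,\frac12)$ with $(1+\eta)\Psi(2\lambda)\ge1$. For $0\le x\le y$,
$$\Psi(x)\le(1+\eta)\Psi(y)+(y-x)/\lambda.\tag{B.1}$$
Indeed, if $x\ge\lambda$, then $\Psi'\ge-1/\lambda$ on $[x,y]$. If $x<\lambda$, then $\Psi(x)\le1$, and either $y\le2\lambda$ or $y-x\ge\lambda$.

Let $R=\int_{-B}^B|\beta|$, which is at most a constant depending on $B$ times $\gamma_B|\beta|$. Subtract from $F$ the primitive of $\beta$ whose maximum is $0$. The result $F_1$ satisfies $F\le F_1\le F+R$ and $F_1'=\alpha$. By (F5), $\operatorname{Ent}_{\gamma_B}F_1\le\frac12\gamma_B(\alpha^2/F)$. With $y=\gamma_BF_1$, (F2) and (B.1) give
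$$\operatorname{Ent}_{\gamma_B}F\le y\,\gamma_B\Psi(F/y)\le(1+\eta)\operatorname{Ent}_{\gamma_B}F_1+R/\lambda.\qquad∎$$

*Proof of Theorem 3.1.* The marginals of $\nu$ equal $P$ because $\gamma=\gamma_B^{\otimes m}$ is centered. It suffices to prove the log-Sobolev inequality with constant $(1+\eta)^4\rho$ for $\eta\in(0,1)$.

Take $w_0\le1/(2B)$ with $(1+Bw_0)/(1-Bw_0)\le1+\eta$, and put $\rho_1=(1+\eta)\rho$. Let $P_t=(1+t^\top g)P$ and $g_t=g/(1+t^\top g)$. By (F3), $P_t\in\mathrm{LSI}(\rho_1)$. We also have $\|g_t\|_1\le2w_0$ and
$$P_t(g_tf)=P(gf),\qquad \operatorname{Var}_{P_t}f\le(1+Bw_0)\operatorname{Var}_Pf,\qquad \mathcal E_{P_t}(f)\ge(1-Bw_0)\,\mathcal E_P(f).$$
Thus $(P_t,g_t)$ satisfies (3.1) with constant $\rho_1$.

Let $f\in\mathcal C$ be a function on $(\mathbb R^d)^n$. Replacing $f$ by $\sqrt{f^2+\kappa}$ and letting $\kappa\downarrow0$, we may assume $\inf f>0$. Define
$$F(t)=P_t^{\otimes n}f^2,\qquad E(t)=\mathcal E_{P_t^{\otimes n}}(f),\qquad K(t)=(1+\eta)\rho_1E(t)-\tfrac12\operatorname{Ent}_{P_t^{\otimes n}}f^2.$$
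The functions $F$ and $E$ are polynomials in $t$, and $\nabla F(t)=\sum_iP_t^{\otimes n}\big(g_t(x_i)f^2\big)$.

Apply Lemma B.1 in the variable $x_i$, integrate over the other variables, and sum over $i$. By (F4), the integrated slacks $D$ sum to at most $K(t)$. The Cauchy–Schwarz inequality then gives, for all $z$,
$$z^\top\nabla F\le2\|z\|_2\sqrt{FK}+\|z\|_\infty\,r,\qquad r=2C_\eta w_0\rho_1E.$$
Hence $\nabla F(t)$ lies in the sum of the $\ell_2$-ball of radius $2\sqrt{FK}$ and the $\ell_1$-ball of radius $r$. Let $\beta(t)$ be the Euclidean projection of $\nabla F(t)$ onto the second ball, and put $\alpha=\nabla F-\beta$. Both are continuous in $t$, with $\|\alpha\|_2^2\le4FK$ and $\|\beta\|_1\le r$.

By (F4) and Lemma B.2 in each coordinate of $t$,
$$\operatorname{Ent}_\gamma F\le2(1+\eta)\,\gamma K+C_{\eta,B}\,\gamma r.$$
The negative entropy term in $K$ now cancels the conditional entropy:
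$$\operatorname{Ent}_\nu f^2=\int\operatorname{Ent}_{P_t^{\otimes n}}f^2\,\gamma(dt)+\operatorname{Ent}_\gamma F\le2\rho_1\big((1+\eta)^2+C_\eta C_{\eta,B}w_0\big)\mathcal E_\nu(f).$$
Decrease $w_0$ until $C_\eta C_{\eta,B}w_0\le\eta$. ∎

## Appendix C. Proofs of Section 4

### C.1 Proofs for Linear Functionals

*Proof of Lemma 4.3.* For $(P,Q)\in\mathcal P^2$ and $f\in\mathcal C$, let
$$\Phi(P,Q;f)=\theta(P)-\theta(Q)-Pf+Qf+a\,\mathcal E_{(P+Q)/2}(f)^{1/2}+b\operatorname{osc}f.$$
This is weakly continuous and concave in $(P,Q)$, and convex in $f$. By homogeneity, $\inf_f\Phi$ equals $\theta(P)-\theta(Q)$ if $P,Q$ are $(a,b)$-close, and equals $-\infty$ otherwise. Theorem A.1 yields an $f$ with $\Phi(P,Q;f)\le\bar\omega$ for all $P,Q$.

Taking $P=Q$ gives the second claim. Dropping the last two terms shows that $\theta(P)-Pf$ ranges over an interval of length at most $\bar\omega$. Adding a constant to $f$ centers this interval. ∎

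*Proof of Lemma 4.5.* If $b=0$ take $g_2=0$, and if $b\ge\frac12$ take $g_2=g$. Otherwise let
$$\mathcal K=\{k:\ |k|\le1,\ Mk=0,\ M|k|\le2b\},$$
a convex and weakly compact subset of $L^2(M)$.

Fix $f\in\mathcal C$. Let $q_-\le q_+$ be quantiles of $f$ under $M$ at levels $b$ and $1-b$, and put $\tilde f=\Pi_{[q_-,q_+]}f$. There are functions $k_\pm$ with $Mk_\pm=b$ and
$$\mathbf 1\{f>q_+\}\le k_+\le\mathbf 1\{f\ge q_+\},\qquad\mathbf 1\{f<q_-\}\le k_-\le\mathbf 1\{f\le q_-\}.$$
Then $k=k_+-k_-\in\mathcal K$ and $M(kf)=M|f-\tilde f|+b(q_+-q_-)$.

Mollifications $\chi$ of $\Pi_{[q_-,q_+]}$ are smooth, $1$-Lipschitz and take values in $[q_-,q_+]$. Applying the hypothesis to $\chi\circ f$ and passing to the limit gives $M(g\tilde f)\le a\,\mathcal E_M(f)^{1/2}+b(q_+-q_-)$. Since $|g|\le1$,
$$M(gf)\le M(g\tilde f)+M|f-\tilde f|\le a\,\mathcal E_M(f)^{1/2}+M(kf).$$
We have shown that
$$\inf_{f\in\mathcal C}\max_{k\in\mathcal K}\big\{a\,\mathcal E_M(f)^{1/2}-M((g-k)f)\big\}\ge0.$$
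By Theorem A.1, a single $k=g_2$ works for all $f$. Replacing $f$ by $-f$ gives the absolute value. ∎

*Proof of Theorem 4.4.* Put $a=\sqrt{\rho/n}$.

*Upper bound.* Take $f$ from Lemma 4.3. By (2.1), the estimator (4.1) has mean squared error at most
$$\bar\omega^2/4+a^2\mathcal E_P(f)+2b^2(\operatorname{osc}f)^2\le9\bar\omega^2/4.$$
Let $\bar\omega\downarrow\omega(a,b)$.

*Lower bound.* Let $P,Q\in\mathcal P$ be $(a,b)$-close. Put $M=(P+Q)/2$ and write $P=(1+g)M$ and $Q=(1-g)M$, where $|g|\le1$. Lemma 4.5 gives $g=g_1+g_2$, with $|g_1|\le2$. Fix the absolute constant $w=w_0(\frac13,1)/4\le\frac18$. By convexity, the laws
$$M_0=M,\qquad M_1=(1+\tfrac w4g)M$$
belong to $\mathcal P$. For $i=0,1$ define
$$\nu_i=\int(M_i+twg_1M)^{\otimes n}\,\gamma_1(dt).$$

We first check that $\nu_i\in\mathcal D_n(M_i,\rho)$. The function $\tilde g=wg_1\,dM/dM_i$ is $M_i$-centered and bounded by $4w$. Moreover,
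$$n\,M_i(\tilde gf)^2=nw^2M(g_1f)^2\le w^2\rho\,\mathcal E_M(f)\le\tfrac\rho4\,\mathcal E_{M_i}(f).$$
As $M_i\in\mathrm{LSI}(\rho/2)$, condition (3.1) holds with constant $3\rho/4$. Theorem 3.1 with $\eta=\frac13$ proves the claim.

Next we compare the outputs. Let $U_t=(1+twg_1)M$ and $\nu'=\int U_{t+1/4}^{\otimes n}\,\gamma_1(dt)$. Since $\nu_0=\int U_t^{\otimes n}\,\gamma_1(dt)$, (A.1) gives $\mathrm{TV}(\nu_0,\nu')\le\frac14$. On the other hand,
$$M_1+twg_1M=U_{t+1/4}+\tfrac w4g_2M,$$
and this law is within total variation $wb/4\le b/12$ of $U_{t+1/4}$. Applying Lemma A.2 for each $t$ gives $\mathrm{TV}(\mathcal A\nu',\mathcal A\nu_1)\le\frac14$.

Thus $\mathrm{TV}(\mathcal A\nu_0,\mathcal A\nu_1)\le\frac12$. By Le Cam's lemma,
$$R_1\ge\tfrac14|\theta(M_1)-\theta(M_0)|=\tfrac w{32}|\theta(P)-\theta(Q)|.$$
Take the supremum over $P,Q$. ∎

*Proof of Corollary 4.6.* The densities form a weak-$*$ compact subset of $L^\infty(M)$, on which this topology agrees with weak convergence of the laws. Together with (F3), this verifies Assumption 4.1. By Lemma 4.3 in one direction and Definition 4.2 in the other,
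$$\omega(a,b)\asymp\inf_f\Big\{\sup_P|P(\psi-f)|+a\sup_P\mathcal E_P(f)^{1/2}+b\operatorname{osc}f\Big\}.$$
Here $\mathcal E_M\le\sup_P\mathcal E_P\le2\mathcal E_M$. For $r=\psi-f$ we have $\sup_P|Pr|\le2M|r|$. Testing with the densities $1$ and $1+\frac14(\operatorname{sgn}r-M\operatorname{sgn}r)$ gives $M|r|\le9\sup_P|Pr|$. This proves the formula.

If $\psi$ is a Sobolev function, insert its approximants into the formula. Conversely, if the risk is $O(n^{-1/2})$, then near-minimizers converge to $\psi$ in $L^1(M)$ and have bounded $\mathcal E_M$. ∎

*Proof of Example 4.7.* Put $a=\sqrt{\rho/n}$ and $\psi=\mathbf 1_{[0,1/2]}$. A smooth ramp of width $h\le1$ gives the upper bound $O(h+ah^{-1/2}+b)$. Take $h=a^{2/3}$, or use $f=0$.

For the lower bound, let $e=M|\psi-f|$ and suppose $e<\frac18$. Each of the intervals $(\frac12-4e,\frac12)$ and $(\frac12,\frac12+4e)$ contains a point where $|\psi-f|\le\frac14$. Hence $\operatorname{osc}f\ge\frac12$ and $\mathcal E_M(f)\ge1/(32e)$. Finally, $e+a/\sqrt{32e}\gtrsim a^{2/3}$. ∎

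### C.2 Proof for Density Estimation

*Proof of Theorem 4.8.* Let
$$h_*=1\wedge\max\big\{(\rho/n)^{1/(2s+d+2)},\ b^{1/(s+d)}\big\}.$$
The claimed rate is of order $h_*^s$. By (F3) and (F5), every $p\in\mathcal H(s,L)$ is in $\mathrm{LSI}(\rho/2)$.

*Upper bound.* If $h_*=1$, use $\hat p=1$. Otherwise partition $[0,1]^d$ into cubes $Q=x_Q+[0,h]^d$ with $h=1/\lceil1/h_*\rceil$. Fix a nonzero smooth weight $W\ge0$ with compact support in $(0,1)^d$. Let $(q_j)$ be an $L^2(W)$-orthonormal basis of the polynomials of degree less than $s$. Define
$$f_{Q,j}(x)=h^{-d}(Wq_j)\Big(\frac{x-x_Q}h\Big),\qquad \hat p(x)=\sum_j\hat c_{Q,j}\,q_j\Big(\frac{x-x_Q}h\Big)\quad\text{for }x\in Q,$$
where $(\hat c_{Q,j})$ is the vector of sample averages of the $f_{Q,j}$, released by the Laplace mechanism.

The vector $(f_{Q,j}(x))_{Q,j}$ has $\ell_1$-norm $O(h^{-d})$ for every $x$. Each coordinate therefore needs noise of variance $O(b^2h^{-2d})$. By (2.1), each sample average has variance $O(\rho n^{-1}h^{-d-2})$. The map $p\mapsto\mathbb E\hat p$ reproduces polynomials of degree less than $s$ on each cube and is bounded in the supremum norm, so the bias is $O(h^s)$. The mean squared error is thus $O(h_*^{2s})$ at every point.

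*Lower bound.* Let $h=c_0h_*$, with $c_0$ so small that $[0,1]^d$ contains $m\gtrsim h^{-d}$ disjoint open cubes of side $h$ with centers $x_1=x_0,x_2,\dots,x_m$. Fix a smooth $\zeta$ with compact support in $(-\frac12,\frac12)^d$ such that $\varphi=\partial_1\zeta$ satisfies $|\varphi|\le1$ and $\varphi(0)\ne0$. Put
$$\varphi_j=\varphi\Big(\frac{\cdot-x_j}h\Big),\qquad\lambda=c_1h^s,\qquad p_y=1+\lambda\sum_{j=1}^my_j\varphi_j.$$
For small $c_1$, we have $p_z\in\mathcal H(s,L)$ for all $z\in\{0,\frac14\}^m$.

We construct $\nu_z\in\mathcal D_n(p_z,\rho)$ such that $\mathrm{TV}(\mathcal A\nu_z,\mathcal A\nu_{z'})\le\frac14$ whenever $z,z'$ differ in one coordinate. Le Cam's lemma then gives pointwise risk $\gtrsim\lambda$, and Assouad's lemma gives integrated squared risk $\gtrsim m\lambda^2h^d\gtrsim\lambda^2$. By the definition of $h_*$, one of two cases occurs.

*Case 1: $h^{s+d}\le b$.* Take $\nu_z=p_z^{\otimes n}$. For small $c_1$ we have $\mathrm{TV}(p_z,p_{z'})\le\lambda h^d\le b/12$, and Lemma A.2 applies.

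*Case 2: $h^{2s+d+2}\le\rho/n$.* Take $\nu_z=\int p_{z+t}^{\otimes n}\,\gamma_1^{\otimes m}(dt)$. The total variation bound follows from (A.1). With $g_j=\lambda\varphi_j/p_z$ we have $\|g\|_1\le2\lambda$. Integration by parts and the Cauchy–Schwarz inequality on each cube give
$$n\sum_j\Big(\int g_jf\,p_z\Big)^2=n\lambda^2h^2\sum_j\Big(\int\zeta\Big(\frac{x-x_j}h\Big)\partial_1f(x)\,dx\Big)^2\le2n\lambda^2h^{d+2}\|\zeta\|_{L^2}^2\,\mathcal E_{p_z}(f).$$
For small $c_1$ this is at most $\frac\rho4\mathcal E_{p_z}(f)$. Theorem 3.1, with constant $3\rho/4$ and $\eta=\frac13$, gives $\nu_z\in\mathcal D_n(p_z,\rho)$. ∎

## Appendix D. Proofs of Section 5

*Proof of Theorem 5.1.* The lower bound is Theorem 4.4 with $nT$ observations and $b=0$.

For the upper bound, put $a=\sqrt{\rho/(nT)}$ and $\omega=\omega(a,0)$. Let $I=\theta(\mathcal P)$ have length $\Lambda$, which we may assume is positive. For any $P,Q\in\mathcal P$ with midpoint $M$,
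$$Pf-Qf\le2(\operatorname{Var}_Mf)^{1/2}\le\sqrt{2\rho}\ \mathcal E_M(f)^{1/2}.$$
Shrinking $P$ and $Q$ toward $M$ by the factor $(2nT)^{-1/2}$ gives an $(a,0)$-close pair. Hence $\omega\ge\Lambda/\sqrt{2nT}$.

Run Algorithm 1 with $v=\omega\sqrt n$ and with $f$ from Lemma 4.3 for $\bar\omega=2\omega$. Steps 2 and 3 are each $(\varepsilon/2,0)$-uDP. Write $\theta=\theta(P)$. The Poincaré inequality gives
$$\mathbb E(Y_u-\theta)^2\le\omega^2+\frac\rho T\mathcal E_P(f)\le5v^2,\qquad\mathbb E\Big|\frac1n\sum_uY_u-\theta\Big|\le3\omega.$$

Since $\Lambda\le\sqrt{2T}\,v$, the grid has at most $2\sqrt{2T}$ points. A grid point within $v$ of a median of the $\Pi_IY_u$ has score at least $n/2$. Therefore
$$\mathbb P\big(q(\hat y)\le n/4\big)\le2\sqrt{2T}\,e^{-n\varepsilon/16}\le1/T.$$
Let $S^2=\frac1n\sum_u(Y_u-\theta)^2$. At most $n/4$ of the $\Pi_IY_u$ are farther than $2S$ from $\theta$. Thus $q(\hat y)>n/4$ implies $|\hat y-\theta|\le v+2S$, and
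$$\mathbb E(\hat y-\theta)^2\le2v^2+8\,\mathbb ES^2+\Lambda^2/T\le44v^2.$$
The projection in Step 3 changes $Y_u$ by at most $(Y_u-\hat y)^2/\tau$. This has expectation at most $98v^2/\tau=98\,\omega/\sqrt\varepsilon$. Finally, $\mathbb E|\xi|=4\omega/\sqrt\varepsilon$. ∎

*Proof of Theorem 5.3.* Write $\mathcal E_\vartheta$ and $\operatorname{Var}_\vartheta$ for the quantities under $P_\vartheta$, and $L_0^2$ for the centered functions in $L^2(P_0)$. Differentiability in quadratic mean gives, for bounded $f$,
$$P_\vartheta f=P_0f+P_0(f\ell^\top)\vartheta+o(\|\vartheta\|_2).\tag{D.1}$$
It suffices to prove the lower bound for all estimators (Steps 1–3) and the upper bound for private ones (Step 4).

*Step 1: choice of the random effects.* For $g\in(L_0^2)^m$, define the positive definite matrix $J_g$ by
$$v^\top J_gv=\min_{y\in\mathbb R^m}\big\{P_0(v^\top\ell-y^\top g)^2+\|y\|_2^2\big\}.$$
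Explicitly, $J_g=P_0\ell\ell^\top-P_0\ell g^\top(I_m+P_0gg^\top)^{-1}P_0g\ell^\top$.

Fix $\rho_1\in(\rho_0,\rho)$. The quadratic form $\rho_1\mathcal E_0(f)-\operatorname{Var}_0f$ is nonnegative on $\mathcal C$. Let $\mathbb H$ be the Hilbert space it generates, and let $[f]$ be the class of $f$. The vector $(f-P_0f,[f])\in L_0^2\oplus\mathbb H$ has squared norm $\rho_1\mathcal E_0(f)$. On these vectors, the functional $P_0(f\,v^\top\ell)$ has squared norm $v^\top Gv/\rho_1$. By the Riesz theorem there are $(k_v,e_v)\in L_0^2\oplus\mathbb H$, linear in $v$, such that
$$P_0\big((v^\top\ell-k_v)f\big)=\langle e_v,[f]\rangle\ \text{ for all }f\in\mathcal C,\qquad P_0k_v^2+\|e_v\|^2=v^\top Gv/\rho_1.$$
Choose an orthonormal basis $e_{v_1},\dots,e_{v_m}$ of $\{e_v:v\in\mathbb R^k\}$ and set $g_j=v_j^\top\ell-k_{v_j}$. If this space is trivial, take $m=1$ and $g=0$. Bessel's inequality gives
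$$\operatorname{Var}_0f+\|P_0(gf)\|_2^2\le\rho_1\mathcal E_0(f)\qquad\text{for all }f\in\mathcal C.\tag{D.2}$$
For $y_j=\langle e_v,e_{v_j}\rangle$, the functions $y^\top g$ and $v^\top\ell-k_v$ define the same functional on $\mathcal C$, so they are equal. Hence $J_g\preceq G/\rho_1$.

Moving $g$ by $\kappa$ in $(L_0^2)^m$ preserves (D.2) with $\rho_1$ replaced by $(1+\kappa)^2\rho_1$, and $J_g$ is continuous in $g$. Given $\eta>0$, we may therefore fix a bounded continuous centered $g$ and a number $\rho_1\in(\rho_0,\rho)$ such that (D.2) holds and
$$\operatorname{tr}J_g^{-1}\ge\rho\operatorname{tr}G^{-1}-\eta.\tag{D.3}$$

*Step 2: the mixtures belong to the model.* Let $g^\vartheta=g-P_\vartheta g$ and $\tilde g=r_\vartheta\cdot(g^\vartheta\circ S_\vartheta)$. Then $P_\vartheta(g^\vartheta f)=P_0\big(\tilde g\cdot(f\circ S_\vartheta)\big)$. The function $\tilde g$ is $P_0$-centered and tends to $g$ in $L^2(P_0)$ as $\vartheta\to0$, by dominated convergence. Assumption 5.2(b) also gives, uniformly in $f$,
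$$\operatorname{Var}_\vartheta f\le(1+o(1))\operatorname{Var}_0(f\circ S_\vartheta),\qquad\mathcal E_0(f\circ S_\vartheta)\le(1+o(1))\,\mathcal E_\vartheta(f).$$
Applying the perturbed form of (D.2) to $f\circ S_\vartheta$, we get
$$\operatorname{Var}_\vartheta f+\|P_\vartheta(g^\vartheta f)\|_2^2\le(\rho_1+o(1))\,\mathcal E_\vartheta(f).$$
Likewise, (F3) and the Lipschitz bound give $P_\vartheta\in\mathrm{LSI}(\rho_0+o(1))$.

Fix $A$ and $B$. For $z=(h,t)\in[-A,A]^k\times[-B,B]^m$ and $\vartheta=h/\sqrt N$, put
$$Q_{N,z}=\big(1+t^\top g^\vartheta/\sqrt N\big)P_\vartheta.$$
Apply Theorem 3.1 to $g^\vartheta/\sqrt N$, which tends to zero uniformly. Since $\rho_1<\rho$, for all large $N$ and all such $h$,
$$\int Q_{N,(h,t)}^{\otimes N}\,\gamma_B^{\otimes m}(dt)\in\mathcal D_N(P_\vartheta,\rho).\tag{D.4}$$

*Step 3: the limit experiment.* Let $J$ be the covariance matrix of $(\ell,g)$ under $P_0$, and let $\Delta_N=N^{-1/2}\sum_{i\le N}(\ell,g)(X_i)$. Under $P_0^{\otimes N}$, Taylor's formula and (D.1) give
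$$\sum_i\log\Big(1+\frac{t^\top g^\vartheta(X_i)}{\sqrt N}\Big)=\frac1{\sqrt N}\sum_it^\top g(X_i)-t^\top P_0(g\ell^\top)h-\tfrac12P_0(t^\top g)^2+o_{\mathbb P}(1).$$
Adding the local asymptotic normality expansion of $P_\vartheta^{\otimes N}$ (van der Vaart, 1998, Theorem 7.2), we obtain
$$\log\frac{dQ_{N,z}^{\otimes N}}{dP_0^{\otimes N}}=z^\top\Delta_N-\tfrac12z^\top Jz+o_{\mathbb P}(1).$$

Take any estimators $\mathcal A_N$ and put $\hat h_N=\Pi_{[-A,A]^k}(\sqrt N\mathcal A_N)$. The projection does not increase the loss. Every subsequence has a further subsequence along which $(\hat h_N,\Delta_N)$ converges in law under $P_0^{\otimes N}$, say to $(\hat h,\Delta)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6),
$$\mathbb E_{Q_{N,z}^{\otimes N}}\|\hat h_N-h\|_2^2\ \to\ r(z):=\mathbb E\big[\|\hat h-h\|_2^2\,e^{z^\top\Delta-z^\top Jz/2}\big].$$
This is the risk of a randomized estimator in the Gaussian experiment $\mathcal N(Jz,J)$, whose Fisher information is $J$. It is defined on all of $[-A,A]^k\times\mathbb R^m$ and is bounded there by $4kA^2$.

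Give $h$ the prior $\lambda$ with density $\prod_jA^{-1}\cos^2(\pi h_j/2A)$, which has Fisher information $\pi^2A^{-2}I_k$. Let $t\sim\mathcal N(0,I_m)$ independently. By the van Trees inequality (Gill and Levit, 1995), the Bayes error matrix for $z$ dominates
$$\big(J+\operatorname{diag}(\pi^2A^{-2}I_k,\ I_m)\big)^{-1}.$$
The upper left $k\times k$ block of this matrix is $(J_g+\pi^2A^{-2}I_k)^{-1}$.

By (D.4) and bounded convergence, the lower limit of the maximal risk along the subsequence is at least $\int r\,d\lambda\,d\gamma_B^{\otimes m}$. Therefore
$$\liminf_n\mathcal R_n(A)\ge\operatorname{tr}\big(J_g+\pi^2A^{-2}I_k\big)^{-1}-4kA^2\,\mathrm{TV}\big(\gamma_B^{\otimes m},\mathcal N(0,I_m)\big).$$
Let $B\to\infty$ and then $A\to\infty$. Since $\eta$ in (D.3) is arbitrary, the lower bound follows.

*Step 4: a private estimator.* In the Hilbert space generated by $\mathcal E_0$, the functionals $f\mapsto P_0(f\ell_j)$ have representers $\psi_1,\dots,\psi_k$ with Gram matrix $G$. Approximate $G^{-1}\psi$ by an element of $\mathcal C^k$, center it, and multiply it by a matrix close to $I_k$. For any $\eta>0$ this gives $f\in\mathcal C^k$ with
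$$P_0f=0,\qquad P_0(f\ell^\top)=I_k,\qquad\sum_j\mathcal E_0(f_j)\le\operatorname{tr}G^{-1}+\eta.$$
Let $Y_u=\frac1T\sum_if(X_{ui})$ and $\tau=K\sqrt{(\log n)/T}$. The estimator
$$\mathcal A=\frac1n\sum_u\Pi_{[-\tau,\tau]^k}Y_u+\xi,\qquad\xi_1,\dots,\xi_k\ \text{i.i.d. }\mathrm{Lap}\Big(\frac{2k\tau}{n\varepsilon_n}\Big),$$
is $(\varepsilon_n,0)$-uDP. The following bounds hold uniformly over $\|\vartheta\|_\infty\le A/\sqrt N$ and $\nu\in\mathcal D_N(P_\vartheta,\rho)$.

* The noise satisfies $N\,\mathbb E\|\xi\|_2^2=O\big(\log n/(n\varepsilon_n^2)\big)\to0$.
* By (D.1) and (F1), each coordinate of $\sqrt T\,Y_u$ has mean $O(n^{-1/2})$ and is sub-Gaussian with a fixed variance proxy. For a large constant $K$, this gives $T\,\mathbb E\|\Pi_{[-\tau,\tau]^k}Y_u-Y_u\|_2^2=O(n^{-2})$. The projection thus changes the average by $o(N^{-1/2})$ in $L^2$.
* The unprojected average has bias $o(N^{-1/2})$ by (D.1). By (2.1), its total variance is at most $\frac\rho N\sum_j\mathcal E_\vartheta(f_j)$, and $\mathcal E_\vartheta(f_j)\to\mathcal E_0(f_j)$.

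Hence $\limsup_n\mathcal R_n(A)\le\rho(\operatorname{tr}G^{-1}+\eta)$ for every $A$ and $\eta$. ∎

## Appendix E. Proofs of Section 6

*Proof of Theorem 6.1.* Appendix C uses only two properties of the class of estimators.

The first is that the sample average of a vector with $\ell_1$-diameter $\Delta$ can be released with independent centered noise of variance $2b^2\Delta^2$ per coordinate. In the local model, each individual adds $\mathrm{Lap}(\Delta/\varepsilon)$ noise to each coordinate. The average then has noise variance $2\Delta^2/(n\varepsilon^2)=2b^2\Delta^2$.

The second is Lemma A.2. By Theorem 1 of Duchi et al. (2018) and the chain rule, every $\varepsilon$-LDP estimator satisfies
$$\mathrm{KL}(\mathcal AP^{\otimes n}\,\|\,\mathcal AQ^{\otimes n})\le4n(e^\varepsilon-1)^2\,\mathrm{TV}(P,Q)^2.$$
If $\mathrm{TV}(P,Q)\le b/12$ and $\varepsilon\le1$, Pinsker's inequality bounds the total variation between the outputs by $\sqrt2(e-1)/12<\frac14$. ∎
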